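# On the price of ordered scores in large margin hierarchical classification with multiple paths

Claude

*Autonomous unpublished manuscript*

## Abstract

A common way to make a classifier respect a class hierarchy is to require that the score of each class be no smaller than the scores of its children. Wang, Shen and Pan (2009) impose this ordering on kernel classifiers over a directed acyclic graph. They derive fast rates, assuming that ordered functions approximate the Bayes rule well. This article shows that no choice of kernel, loss or tuning can remove that assumption.

For every $\epsilon>0$, all large $p$ and every sample size $n$, we construct a hierarchy of bounded depth whose classes are linearly separable on a finite subset of $\mathbb R^p$. On it, every $n$-term kernel expansion that is ordered on at least half of the inputs has symmetric difference error at least $c_\epsilon n^{-(2+\epsilon)/p}$. Flat linear support vector machines have expected error $O(p/n)$. The number of classes is polynomial in $n$ for fixed $p$, and exponentially large in $p$. An approximation bound shows that the exponent is correct up to a factor arbitrarily close to two. For trees of bounded depth and the same margin, ordered polynomials of polylogarithmic degree make no errors.

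*Key words:* Curse of dimensionality, Directed acyclic graph, Generalization, Kernel learning, Lower bound

## 1 Introduction

In gene function prediction and document categorization, an input that belongs to a class also belongs to every more general class. A classifier should honor this relation, and one hopes that it also gains accuracy from it. Wang, Shen and Pan (2009), hereafter WSP, pursue both goals with one device. They replace the nonlinear requirement that predicted signs be nested by the linear requirement that scores be ordered along every edge of a directed acyclic graph (DAG). The ordering shrinks the candidate class, and their theory turns this into an improved bound on the estimation error. The approximation error is controlled by their Assumption A. The question studied here is how large it can be when the kernel is chosen as favorably as possible.

In the literature, hierarchical constraints are also built into a learned embedding (Mirzazadeh et al., 2015) or an output layer (Giunchiglia and Lukasiewicz, 2020), or restored after flat training (Obozinski et al., 2008; Valentini, 2014). Lower bounds that hold for every feature map go back to Ben-David, Eiron and Simon (2002) and Forster (2002). Bun and Juvekar (2026) prove an exponential one for intersections of two halfspaces, and Gokhale et al. (2026) separate trees from DAGs in the dimension needed to embed reachability. These bounds concern label patterns that have no low-dimensional linear representation at all. For single halfspaces, the known obstacles to kernel methods include adversarial noise (Daniely, Linial and Shalev-Shwartz, 2014) and a small margin (Sherstov, 2021; Hatami, Hosseini and Lovett, 2022). None of these results applies to noiseless halfspaces with a good margin. To our knowledge, no lower bound over all kernels was known for the cost of the ordering.

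This article shows that the ordering alone produces a curse of dimensionality. Consider linearly separable problems in $\mathbb R^p$, $p\ge17$, and ordered scores drawn from the best $D$-dimensional function space. We prove that the worst-case error is $D^{-\Theta(1/p)}$, up to absolute constant factors. Without the ordering it is zero once $D=p+1$. The lower bound needs only six levels. A second lower bound replaces the dimension by the penalty in a reproducing kernel Hilbert space (RKHS). Multiple paths are essential, since trees of the same depth and margin escape the dimension bound.

The main new ingredient is a hierarchy whose edges force ordered scores to approximate the labels in value, and not only in sign. The step that rules out such an approximation adapts known tools. These are dual polynomials supported on squares (Špalek, 2008), one-sided approximation (Bun and Thaler, 2015), and the passage from vanishing moments to nearly orthogonal functions (Sherstov, 2011; Diakonikolas, Kane and Stewart, 2017).

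The article has five sections. Section 2 sets up the problem, Section 3 constructs the example, and Section 4 states the lower and upper bounds. Section 5 discusses their scope. All proofs are in the Appendices.

## 2 Hierarchical classification

### 2.1 Hierarchical structure and generalization error

A hierarchy is a DAG on classes $1,\dots,K$, and $par(j)$ is the set of parents of $j$. We omit the root, which carries no decision function. The number of *levels* is the largest number of classes on a directed path.

A *separable problem* in $\mathbb R^p$ consists of a hierarchy, a random input $X$ in a subset $\mathcal X$ of the unit ball, and affine functions $g_j(x)=\theta_j^Tx+\theta_{j0}$ that do not vanish on $\mathcal X$. The labels $Y_j(x)=\operatorname{sign}g_j(x)$ must satisfy

$$Y_{j'}(x)\ge Y_j(x)\quad\text{for all } j,\ j'\in par(j)\text{ and }x\in\mathcal X. \tag{1}$$

The problem has *margin* $\gamma$ if $\|\theta_j\|+|\theta_{j0}|\le1$ and $|g_j|\ge\gamma$ on $\mathcal X$ for all $j$.

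For a decision function vector $f=(f_1,\dots,f_K)$, the generalization error under the symmetric difference loss and the margin error are

$$GE(f)=\frac1K\sum_{j=1}^KP\{Y_j(X)\ne\operatorname{sign}f_j(X)\},\qquad ME(f)=\frac1K\sum_{j=1}^KP\{Y_j(X)f_j(X)<1/2\}.$$

Either convention for $\operatorname{sign}0$ may be used. The Bayes error is zero, so $GE(f)$ is also the Bayesian regret. The hinge risk and the $\psi$-risk are both at least $ME(f)/2$.

### 2.2 Ordered decision functions

We call $f$ *ordered at* $x$ if

$$f_{j'}(x)\ge f_j(x)\quad\text{for all } j\text{ and }j'\in par(j), \tag{2}$$

and write $\mathcal X_f$ for the set of such $x$. Constraint (5) of WSP says that $\mathcal X_f=\mathcal X$. Their constraint (7) imposes (2) at $m$ support points. Our lower bounds need only $P(X\in\mathcal X_f)\ge1/2$.

The size of $f$ will be measured in two ways. The first is $\dim f$, the dimension of the span of $1,f_1,\dots,f_K$ on $\mathcal X$. The kernel classifiers of WSP have the form

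$$f_j(x)=\sum_{i=1}^na_{ji}\mathcal K(x,x_i)+b_j, \tag{3}$$

where $x_1,\dots,x_n$ are the training inputs. Hence $\dim f\le n+1$ for every kernel $\mathcal K$. If their cost function is minimized over the whole RKHS with $m$ support points, the representer theorem gives $\dim f\le n+m+1$.

The second measure is the penalty $J(f)=(2K)^{-1}\sum_j\|f_j\|_{\mathcal K}^2$. For this measure the intercept is absorbed into the kernel, so that $f_j$ itself belongs to the RKHS.

## 3 A multi-path example

### 3.1 Inputs

Fix integers $H\ge4$, $d=p-1\ge16$ and $q\ge2$. By Lemma 1 in Appendix A, there is a set $\mathcal U\subset\{1,\dots,q\}^d$ of $N$ vectors of a common length $r\le q\sqrt d$ such that

$$N\ge\frac{q^{d-2}}{d\,7^d},\qquad r^2-u^Tv\ge\frac d2\quad\text{for distinct }u,v\in\mathcal U. \tag{4}$$

Define the integers

$$k=2dq^3,\quad A=120dk^2,\quad \Delta=Adq,\quad L=16Aq,$$
$$M=\lceil100H^2Lq\sqrt d\,\rceil,\quad Q=2000H^2q^2,\quad T=10\Delta Q.$$

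The input $X=(u,t)$ is uniform on $\mathcal X=\mathcal U\times\{0,10\Delta,\dots,10\Delta(Q-1)\}$. We work in these integer coordinates. Dividing by $2T$ places $\mathcal X$ in the unit ball.

### 3.2 Classes and hierarchy

The classes are grouped into *blocks*. Take any level $i\in\{0,\dots,H-1\}$, slope $z\in\mathbb Z^d$ with all $|z_l|<M$, and integer $b$ with $|b|\le2T$. To these we attach $\nu(z)=\prod_l(M-|z_l|)^2$ identical blocks $\pi$, each with base function

$$h_\pi(u,t)=z^Tu+b-t.$$

A block contains one class for each $(a,s)\in\mathbb Z^d\times\mathbb Z$ with $\|a\|\le A$ and $|s|\le3\Delta$. That class is defined by

$$g(u,t)=h_\pi(u,t)+a^Tu+s-\tfrac12. \tag{5}$$

Note that $|a^Tu|\le\Delta$, and that $|g|\ge1/2$ on $\mathcal X$.

A class $j'$ at level $i+1$ is a parent of a class $j$ at level $i$ whenever $Y_{j'}\ge Y_j$ throughout $\mathcal X$. This gives a separable problem with at most $H$ levels.

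A *chain at* $x=(u,t)$ is a sequence of blocks $\pi_0,\dots,\pi_{H-1}$, where $\pi_i$ has level $i$ and slope $z-iLu$ for a fixed $z$, and

$$h_{\pi_0}(x)=\dots=h_{\pi_{H-1}}(x)\in[-\Delta,\Delta].$$

The idea of the example is as follows. Moving up a chain tilts the base hyperplane about $x$, so that $x$ is the only input at which an inclusion between consecutive blocks can fail. Almost all pairs of classes in consecutive blocks are therefore joined by an edge. The ordering then confines the scores at $x$ to narrow bands. Scores of small dimension or small norm can be confined in this way at only a few inputs per block.

## 4 Statistical learning theory

### 4.1 Lower bounds for ordered classifiers

For $H\ge6$, let $\kappa_H=2(H-1)/(H-5)$, which decreases from $10$ to $2$.

**Theorem 1** *For each $H\ge6$ there are constants $c_H,C_H>0$ with the following property. For all integers $p\ge17$ and $D\ge1$, there is a separable problem in $\mathbb R^p$ with finite $\mathcal X$, at most $H$ levels, $K\le(p^pD)^{C_H}$ classes and margin at least $(pD^{1/p})^{-C_H}$, in which*

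$$GE(f)\ge c_HD^{-\kappa_H/(p-16)}$$

*for every $f$ with $\dim f\le D$ and $P(X\in\mathcal X_f)\ge1/2$. The errors made on $\mathcal X_f$ alone account for this bound.*

The top-down decision rule changes no prediction on $\mathcal X_f$, so it does not affect the bound.

**Corollary 1** *Take the problem of Theorem 1 with $D=n+1$.*

*(a) For every training sample of size $n$ and every kernel, each $\hat f$ of the form (3) with $P(X\in\mathcal X_{\hat f})\ge1/2$ has $GE(\hat f)\ge c_H(n+1)^{-\kappa_H/(p-16)}$.*

*(b) Flat hard-margin linear SVM has expected error at most $(p+1)/(n+1)$. Replacing its prediction by a nearest label vector that satisfies (1) gives an ordered classifier with expected error at most $2(p+1)/(n+1)$.*

In part (a), the kernel, the loss and the tuning parameter may depend on the data and on the true distribution. The same bound holds for minimization over the whole RKHS, with $n+m$ in place of $n$ in both $D$ and the bound.

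The next result allows any dimension and restricts the penalty instead.

**Theorem 2** *There are absolute constants $c,C>0$ with the following property. For all $p\ge17$ and $D\ge1$, there is a separable problem in $\mathbb R^p$ with finite $\mathcal X$, at most four levels, $K\le(p^pD)^C$ classes and margin at least $(pD^{1/p})^{-C}$, in which*

$$ME(f)\ge cD^{-2/(p-16)}$$

*for every kernel with $\mathcal K(x,x)\le1$ on $\mathcal X$ and every $f$ with $J(f)\le D$ and $P(X\in\mathcal X_f)\ge1/2$.*

Assumption A of WSP asks for an ordered $f^*$ whose excess surrogate risk is at most $s_n$. For the hinge and $\psi$ losses, Theorem 2 gives problems in which $J(f^*)\le D$ forces $s_n\ge(c/2)D^{-2/(p-16)}$, whatever the normalized kernel.

### 4.2 Upper bounds

The first upper bound shows that Theorems 1 and 2 have the right form. It is a short consequence of Haussler's (1995) packing theorem; see Hu et al. (2026) for a recent use of such coverings. It concerns approximation only, and its kernel depends on the problem.

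**Theorem 3** *For every separable problem in $\mathbb R^p$ and every integer $D\ge1$, there is an $f$, ordered on all of $\mathcal X$, with $\dim f\le D$ and $GE(f)=ME(f)\le30D^{-1/p}$. It also has $J(f)\le D$ for some kernel with $\mathcal K(x,x)=1$.*

The second upper bound shows that Theorem 1 depends on multiple paths.

**Theorem 4** *Suppose that a separable problem has margin $\gamma\le1/2$ and at most $H$ levels, and that every class has at most one parent. Let $\ell=\lceil\log_2(1/\gamma)\rceil$. Then there are polynomials $f_1,\dots,f_K$ of degree at most $\{2(\ell+1)^2\}^H$ that are ordered on all of $\mathcal X$ and have $GE(f)=0$.*

### 4.3 Theoretical examples

**Fixed dimension:** Given $\epsilon>0$, choose $H$ so that $\kappa_H<2+\epsilon$. For all large $p$, the worst-case error of the best everywhere ordered $f$ with $\dim f\le n+1$ lies between $c_\epsilon n^{-(2+\epsilon)/p}$ and $30n^{-1/p}$. The flat rate is $O(p/n)$. For a tree with the depth and margin of Theorem 1, Theorem 4 gives zero error with a dimension that is polylogarithmic in $n$.

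**High dimension:** Take $H=6$ and $n=2^p-1$. The margin in Theorem 1 is then at least $p^{-C}$, and flat SVM has expected error at most $(p+1)2^{-p}$. Yet every ordered classifier of the form (3) has error above an absolute constant. For a tree with six levels and the same margin, dimension $\exp\{O(\log^{13}p)\}$ gives zero error.

## 5 Discussion

The rates of WSP cannot be extended to all problems whose classes are linearly separable and nested. The obstacle is the combination of ordered scores with a kernel representation of moderate size. By Corollary 1(b), consistency with the hierarchy can be restored after flat training at the cost of a factor of two.

The lower bounds are worst-case statements, and the problem depends on $D$. The number of classes is large, as it must be in Theorem 1, since $f=(Y_1,\dots,Y_K)$ is ordered and has dimension at most $K+1$. The classes are nested on a finite set and need not be nested on its convex hull. The constants are very small and have not been optimized. The bounds say nothing about a fit that violates (2) at most inputs and relies on the top-down rule for repair, which may happen when there are few support points. Finally, we have not determined the exact exponent, which for large $p$ lies between $1/p$ and $(2+o(1))/p$.

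## Appendix A: Verification of the Example in Section 3

We use the standard fact that a ball of radius $\rho$ in $\mathbb R^d$ has volume at most $(2\pi e/d)^{d/2}\rho^d$. By considering unit cubes, it follows that the number of integer vectors of length at most $\rho$ is at most

$$(2\pi e/d)^{d/2}(\rho+\sqrt d/2)^d. \tag{6}$$

**Lemma 1** *A set $\mathcal U$ satisfying (4) exists.*

**Proof of Lemma 1:** The squared length takes at most $dq^2$ values on $\{1,\dots,q\}^d$. Some sphere of radius $r$ therefore contains at least $q^{d-2}/d$ of these points. Take a maximal subset with pairwise distances at least $\sqrt d$. By (6), each chosen point is within distance $\sqrt d$ of at most $7^d$ lattice points, which gives the bound on $N$. Finally, $r^2-u^Tv=\|u-v\|^2/2\ge d/2$. ∎

A class $j$ is called *positive* or *negative* at $x$ according to the sign $Y_j(x)$.

**Lemma 2** *(a) If $|h_\pi(x)|\le\Delta$, then at least $1/7$ of the classes of $\pi$ are positive at $x$, and at least $1/7$ are negative.*

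*(b) Let $\pi_0,\dots,\pi_{H-1}$ be a chain at $x\in\mathcal X_f$. For $0\le i\le H-2$, put*

$$\alpha_i=\max\{f_j(x):j\in\pi_i\text{ positive at }x\},\qquad \beta_i=-\min\{f_j(x):j\in\pi_{i+1}\text{ negative at }x\}.$$

*Then for $1\le i\le H-2$ and $j\in\pi_i$,*

$$f_j(x)\in[\alpha_{i-1},\alpha_i]\ \text{ if }Y_j(x)=1,\qquad f_j(x)\in[-\beta_{i-1},-\beta_i]\ \text{ if }Y_j(x)=-1. \tag{7}$$

*In particular, $\alpha_i$ is nondecreasing and $\beta_i$ is nonincreasing.*

**Proof of Lemma 2:** (a) Here $|h_\pi(x)+a^Tu|\le2\Delta$. So the class is positive if $s>2\Delta$ and negative if $s\le-2\Delta$. Each range contains at least $\Delta$ of the $6\Delta+1$ values of $s$.

(b) Let $x=(u,t)$, $j\in\pi_i$ and $j'\in\pi_{i+1}$. The definition of a chain gives

$$h_{\pi_{i+1}}(v,t')-h_{\pi_i}(v,t')=L(r^2-u^Tv).$$

If $v\ne u$, this is at least $Ld/2=8\Delta$. Since $|a^Tv+s|\le4\Delta$ in (5), we get $g_{j'}(v,t')\ge g_j(v,t')$. If $v=u$ and $t'\ne t$, the two base functions are equal and have absolute value at least $9\Delta$, so the two labels agree.

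Thus $j'\in par(j)$ whenever $Y_{j'}(x)\ge Y_j(x)$. In particular, $f_{j'}(x)\ge f_j(x)$ whenever the two classes have the same label at $x$. This yields (7). The monotonicity follows because, by (a), both labels occur in every block of the chain. ∎

For a set $E_i$ of pairs $(\pi,x)$ with $\pi$ at level $i$, let $P(E_i)$ denote its proportion among all such pairs.

**Lemma 3** *Suppose that $P(X\in\mathcal X_f)\ge1/2$. Suppose also that every chain at every $x\in\mathcal X_f$ has $(\pi_i,x)\in E_i$ for some $i$. Then $\sum_{i=0}^{H-1}P(E_i)\ge1/(50Q)$.*

**Proof of Lemma 3:** Let $\mu$ be the distribution on slopes proportional to $\nu$. We first show that $\mu$ is nearly invariant under the shifts in a chain.

The sequence $\zeta(l)=(M-|l|)_+$ has squared $\ell_2$-norm at least $2M^3/3$, and a unit shift moves it by $\sqrt{2M}$ in $\ell_2$. Hence the Hellinger affinity between one coordinate of $\mu$ and its shift by an integer $y$ is at least $1-3y^2/(2M^2)$. Affinities multiply over coordinates, so for $y\in\mathbb Z^d$ the affinity between $\mu$ and its shift is at least $1-3\|y\|^2/(2M^2)$. The total variation distance is then at most $\sqrt3\|y\|/M$. For $y=iLu$ with $i<H$, this is at most $1/(50H)$.

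Now draw independently $X=(u,t)$, a slope $z\sim\mu$, and $\tau$ uniform on $\{-\Delta,\dots,\Delta\}$. Put

$$z_i=z-iLu,\qquad b_i=t+\tau-z_i^Tu.$$

If $(z_i,b_i)$ is in the allowed range, let $\pi_i$ be a uniformly chosen copy of the level-$i$ block with these parameters. When all the $\pi_i$ exist, they form a chain at $X$.

Some $z_i$ is out of range with probability at most $1/50$, by the shift bound. Next, $|t+\tau|\le T$ and $iLr^2\le T/2$, so all $b_i$ are in range when $|z^Tu|\le T/2$. Given $u$, the variable $z^Tu$ has mean zero and variance at most $M^2r^2$, and $Mr\le1616H^2q^2\Delta\le T/12$. By Chebyshev's inequality, $|z^Tu|>T/2$ has probability at most $1/36$. So with probability at least $1/2-1/50-1/36>0.45$, the chain exists and $X\in\mathcal X_f$.

Fix $i$. Replacing $z_i$ by $z$ in the definition of $(b_i,\pi_i)$ changes the law of $(\pi_i,X)$ by at most $1/(50H)$ in total variation. After this replacement, a given pair $(\pi,x)$ arises only from one slope, one copy and one value of $\tau$. Its probability is therefore at most $\{|\mathcal X|(2\Delta+1)\sum_z\nu(z)\}^{-1}$. There are $(4T+1)\sum_z\nu(z)$ blocks per level, and $(4T+1)/(2\Delta+1)\le20Q$. Consequently,

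$$P\{\pi_i\text{ exists and }(\pi_i,X)\in E_i\}\le20Q\,P(E_i)+\frac1{50H}.$$

Summing over $i$ gives $0.45\le20Q\sum_iP(E_i)+1/50$, and the lemma follows. ∎

## Appendix B: Technical Lemmas

Let $Z$ be standard normal with density $\varphi$, and put $\sigma=1/(20k^2)$.

**Lemma 4** *There is a function $w$, vanishing outside $\{y:\sigma/2\le|y|\le1\}$, such that*

*(a) $E\,w(Z)R(Z)=0$ for every polynomial $R$ of degree less than $k$;*

*(b) $w\ge0$ on $(0,\infty)$, $E\{w(Z);Z>0\}=1$ and $E\{w(Z)_+;Z<0\}\le1/2$;*

*(c) $E\,w(Z)^2\le240k^2$.*

**Proof of Lemma 4:** Let $y_j=-1-20j^2$ for $0\le j<k$. By Lagrange interpolation, $R(1)=\sum_j\ell_jR(y_j)$ whenever $\deg R<k$, where

$$\ell_j=\prod_{0\le i<k,\ i\ne j}\frac{i^2+0.1}{i^2-j^2}.$$

Since $\prod_{i\ge1}(1+0.1/i^2)\le e^{\pi^2/60}<1.2$, we have $0<\ell_0<1.2$. For $j\ge1$,

$$\prod_{1\le i<k,\ i\ne j}\frac{i^2}{|i^2-j^2|}=\frac{2\{(k-1)!\}^2}{(k-1+j)!\,(k-1-j)!}\le2.$$

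Hence $|\ell_j|\le0.24/j^2$ and $\sum_{j\ge1}|\ell_j|<1/2$. Define

$$w(y)=\frac1{\sigma\varphi(y)}\Big\{I(|y-\sigma|\le\sigma/2)-\sum_{j}\ell_jI(|y-\sigma y_j|\le\sigma/2)\Big\}.$$

The intervals are disjoint and lie in the stated set. Part (a) is the interpolation identity applied to the polynomial $y\mapsto\int_{-1/2}^{1/2}R(\sigma(y+v))\,dv$. Part (b) follows from $\ell_0>0$ and $\sum_{j\ge1}|\ell_j|<1/2$. For (c), $E\,w(Z)^2\le(1+1.2^2+0.5^2)/\{\sigma\varphi(1)\}\le12/\sigma$. ∎

Let $\lambda>0$ and $S\subset[1,\infty)$. A pair $(\pi,x)$ is *one-sided with scale $\lambda$ and range $S$* if $|h_\pi(x)|\le\Delta$ and there is an orientation $\eta\in\{-1,1\}$ such that, for all $j\in\pi$,

$$\eta f_j(x)/\lambda\in S\ \text{ if }Y_j(x)=\eta,\qquad \eta f_j(x)/\lambda\in[-1,0]\ \text{ if }Y_j(x)=-\eta.$$

The scale and orientation may depend on the pair. From now on, $C$ denotes an absolute constant that may change from line to line.

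**Lemma 5** *Fix a block $\pi$. The number of inputs $x$ for which $(\pi,x)$ is one-sided is at most*

*(a) $C\Delta D$ for the range $(D,\infty)$, if $\dim f\le D$ for an integer $D$;*

*(b) $C\Delta k^2B^2D$ for the range $[1,B]$, if $\dim f\le D$;*

*(c) $C\Delta k^25^dJ_\pi$ for the range $[1,\infty)$ and scales at least $1/2$, if $\mathcal K(x,x)\le1$ on $\mathcal X$. Here $J_\pi$ is the average of $\|f_j\|_{\mathcal K}^2$ over $j\in\pi$.*

**Proof of Lemma 5:** Fix the orientation $\eta$ and the value $\tau=h_\pi(x)$. There are $2(2\Delta+1)$ choices. Let $\mathcal X'$ be the set of one-sided inputs with these values, and let $\lambda_x$ be their scales. Distinct members $x=(u,t)$ of $\mathcal X'$ have distinct $u$.

For $\|a\|\le A$ and $|s|\le\Delta$, let $j(a,s)$ be the class of $\pi$ with parameters $(a,s-\tau)$ if $\eta=1$, and $(-a,1-s-\tau)$ if $\eta=-1$. By (5), for $x\in\mathcal X'$,

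$$Y_{j(a,s)}(x)=\eta\iff a^Tu+s\ge1. \tag{8}$$

(a) For $v\in\mathcal U$, the class $j(v,1-r^2)$ has label $\eta$ at $x\in\mathcal X'$ exactly when $u=v$. Suppose that $\mathcal X'$ contains $D+1$ inputs. Form the square matrix with entries $\eta f_{j(v,1-r^2)}(x)/\lambda_x$, with rows and columns indexed by these inputs. Its diagonal entries exceed $D$, and its other entries lie in $[-1,0]$. It is strictly diagonally dominant and so has rank $D+1$, a contradiction. Hence $|\mathcal X'|\le D$.

For (b) and (c), let $\xi$ be standard normal in $\mathbb R^d$, and put $W_u=w(\xi^Tu/r)$. By Lemma 4(a), the Hermite coefficients $\hat w_l$ of $w$ vanish for $l<k$. By (4), $0<u^Tv/r^2\le1-1/(2q^2)$ for $u\ne v$. Mehler's formula gives

$$0\le E\,W_uW_v=\sum_{l\ge k}\hat w_l^2\,(u^Tv/r^2)^l\le240k^2e^{-dq}\le240k^2/N,\qquad u\ne v.$$

So the Gram matrix of the $W_u$ has nonnegative entries and row sums at most $480k^2$. Its operator norm is therefore also at most $480k^2$.

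Let $\Lambda=40\sqrt d\,k^2$, and let $a(\xi)$ be a nearest integer vector to $\Lambda\xi$. On the event $\Omega=\{\|\xi\|^2\le8d\}$ we have $\|a(\xi)\|\le A$. For $x\in\mathcal X'$, define

$$F_x(\xi)=\eta f_{j(a(\xi),0)}(x)\ \text{ on }\Omega,\qquad F_x(\xi)=0\ \text{ otherwise}.$$

Where $W_u\ne0$, we have $|\Lambda\xi^Tu|\ge r\sqrt d$, while rounding changes $\Lambda\xi^Tu$ by at most $r\sqrt d/2$. So $a(\xi)^Tu$ is a nonzero integer with the sign of $\xi^Tu$. Also, given $\xi^Tu/r=y\in[-1,1]$, Markov's inequality shows that $\Omega$ has probability at least $7/8$. By (8) and Lemma 4(b),

$$E\,W_uF_x\ge\lambda_x(7/8-1/2)\ge\lambda_x/4. \tag{9}$$

(b) The functions $F_x$ span a subspace of $L_2$ of dimension at most $D$. Let $\Pi$ be the orthogonal projection onto it. Since $\|F_x\|_2\le B\lambda_x$, inequality (9) gives $\|\Pi W_u\|_2\ge1/(4B)$. Expanding in an orthonormal basis of the subspace and using the operator norm bound gives $\sum_u\|\Pi W_u\|_2^2\le480k^2D$. Hence $|\mathcal X'|\le Ck^2B^2D$.

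(c) Write $V=E\{\|f_{j(a(\xi),0)}\|_{\mathcal K}^2;\Omega\}$. By (9), the reproducing property and the Cauchy–Schwarz inequality,

$$\frac{|\mathcal X'|}8\le\sum_{x\in\mathcal X'}E\,W_uF_x\le V^{1/2}\Big\{\sum_{x,x'\in\mathcal X'}\mathcal K(x,x')\,E\,W_uW_{u'}\Big\}^{1/2}\le V^{1/2}(480k^2|\mathcal X'|)^{1/2}.$$

Thus $|\mathcal X'|\le Ck^2V$.

Each value of $a(\xi)$ has probability at most $(2\pi\Lambda^2)^{-d/2}$. By (6), this bound times the number of integer vectors with $\|a\|\le A$ is at most $(121\sqrt e/40)^d\le5^d$. So $V$ is at most $5^d$ times the average of $\|f_{j(a,0)}\|_{\mathcal K}^2$ over $a$. For fixed $\eta$, different values of $\tau$ involve disjoint sets of classes. These averages therefore sum over $\tau$ to at most $(6\Delta+1)J_\pi$, which proves (c). ∎

## Appendix C: Technical Proofs

**Proof of Theorem 1:** Use the example of Section 3, with $q$ to be chosen below. Since $\mathcal X$ is finite, we may add one small constant to all the $f_j$ so that none vanishes on $\mathcal X$. This can be done without changing the predictions, $\mathcal X_f$ or $\dim f$.

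Put $B=D^{2/(H-5)}$, and define the following sets of pairs $(\pi,x)$ with $x\in\mathcal X_f$ and $|h_\pi(x)|\le\Delta$.

- $E_0$ consists of the level-$0$ pairs at which $f$ misclassifies every positive class of $\pi$.
- $E_{H-1}$ consists of the level-$(H-1)$ pairs at which $f$ misclassifies every negative class of $\pi$.
- For $1\le i\le H-2$, $E_i$ consists of the level-$i$ pairs that are one-sided with range $(D,\infty)$ or $[1,B]$.

We check the hypothesis of Lemma 3. Take a chain at $x\in\mathcal X_f$ that avoids $E_0$ and $E_{H-1}$. Then $\alpha_0>0$ and $\beta_{H-2}>0$. By Lemma 2, all $\alpha_i$ and $\beta_i$ are positive, and $\rho_i=\alpha_i/\beta_i$ is nondecreasing. We apply (7) in three cases.

1. If $\rho_{H-3}>D$, then $(\pi_{H-2},x)$ is one-sided with $\eta=1$, scale $\beta_{H-3}$ and range $(D,\infty)$.

2. If $\rho_1<1/D$, then $(\pi_1,x)$ is one-sided with $\eta=-1$, scale $\alpha_1$ and range $(D,\infty)$.

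3. Otherwise $1/D\le\rho_1\le\dots\le\rho_{H-3}\le D$. At most one of the $H-4$ intervals $[\rho_{i-1},\rho_i]$, $2\le i\le H-3$, has $1$ in its interior. Among the others, some interval has $\rho_i/\rho_{i-1}\le B$. For this $i$, both $\alpha_i/\alpha_{i-1}$ and $\beta_{i-1}/\beta_i$ are at most $B$. If $\rho_{i-1}\ge1$, then $(\pi_i,x)$ is one-sided with $\eta=1$, scale $\alpha_{i-1}$ and range $[1,B]$. If $\rho_i\le1$, the same holds with $\eta=-1$ and scale $\beta_i$.

So Lemma 3 applies.

Now $|\mathcal X|=NQ$, $\Delta k^2=1920d^6q^{13}$ and $B^2D=D^{\kappa_H/2}$. By Lemma 5(a), Lemma 5(b) and (4),

$$\sum_{i=1}^{H-2}P(E_i)\le\frac{CH\,d^7\,7^d\,D^{\kappa_H/2}}{Q\,q^{d-15}}.$$

The quantity $(100CHd^77^d)^{1/(d-15)}$ is bounded over $d\ge16$ by some $C_H'\ge2$. Choose

$$q=\big\lceil C_H'D^{\kappa_H/\{2(p-16)\}}\big\rceil.$$

The sum above is then at most $1/(100Q)$, so Lemma 3 gives $P(E_0)+P(E_{H-1})\ge1/(100Q)$.

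All blocks have the same size, and all levels have the same number of blocks. By Lemma 2(a), the errors on $\mathcal X_f$ contribute at least

$$\frac{P(E_0)+P(E_{H-1})}{7H}\ge\frac1{700HQ}\ge c_HD^{-\kappa_H/(p-16)}$$

to $GE(f)$.

It remains to bound the margin and $K$. The numbers $A$, $\Delta$, $M$ and $T$ are bounded by a fixed power of $Hdq$, and $q\le2C_H'D^{85/p}$. Since $|g_j|\ge1/2$, the margin after rescaling is at least $(Hdq)^{-C}$. Also,

$$K\le H(2M^3)^d(4T+1)(2A+1)^d(6\Delta+1)\le(Hdq)^{Cd}.$$

These give the stated bounds. ∎

**Proof of Corollary 1:** Part (a) follows from $\dim\hat f\le n+1$.

For (b), fit each class separately, and predict a constant if only one label is observed. We use the leave-one-out argument (Vapnik, 1998). Consider $n+1$ observations. If they all have the same label, there is no leave-one-out error. Otherwise, by Carathéodory's theorem, the SVM has a dual solution with at most $p+1$ nonzero multipliers. Deleting any other observation leaves the fit unchanged, so there are at most $p+1$ leave-one-out errors. Exchangeability gives the first bound.

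The true label vector satisfies (1). By the triangle inequality, passing to a nearest vector that satisfies (1) at most doubles the Hamming distance to the truth. The resulting $\pm1$-valued function is ordered. ∎

**Proof of Theorem 2:** Use the example with $H=4$, and again consider pairs with $|h_\pi(x)|\le\Delta$. Let $E_0$ consist of the level-$0$ pairs with $f_j(x)<1/2$ for every positive $j\in\pi$. Let $E_3$ consist of the level-$3$ pairs with $f_j(x)>-1/2$ for every negative $j\in\pi$. Let $E_1$ and $E_2$ consist of the pairs at those levels that are one-sided with range $[1,\infty)$ and scale at least $1/2$.

A chain at $x\in\mathcal X_f$ that avoids $E_0$ and $E_3$ has all $\alpha_i,\beta_i\ge1/2$. If $\alpha_1\ge\beta_1$, then (7) puts $(\pi_2,x)$ in $E_2$, with $\eta=1$ and scale $\alpha_1$. Otherwise it puts $(\pi_1,x)$ in $E_1$, with $\eta=-1$ and scale $\beta_1$. So Lemma 3 applies.

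The average of $J_\pi$ over all blocks is $2J(f)\le2D$. By Lemma 5(c) and (4),

$$P(E_1)+P(E_2)\le\frac{Cd^7\,35^d\,D}{Q\,q^{d-15}}.$$

This is at most $1/(100Q)$ for $q=\lceil C'D^{1/(p-16)}\rceil$, where $C'$ is a large absolute constant. Lemmas 2(a) and 3 then give

$$ME(f)\ge\frac{P(E_0)+P(E_3)}{28}\ge\frac1{2800Q}\ge cD^{-2/(p-16)}.$$

The margin and $K$ are bounded as in Theorem 1. ∎

**Proof of Theorem 3:** The set of label vectors $\mathcal Y=\{(Y_1(x),\dots,Y_K(x)):x\in\mathcal X\}$ has VC dimension at most $p$. Indeed, any $p+1$ of the affine functions satisfy an identity $\sum_jc_jg_j\equiv c_0$ with $(c_j)\ne0$, and we may take $c_0\le0$. No $x$ can then have $Y_j(x)=\operatorname{sign}c_j$ for all $c_j\ne0$.

Haussler (1995) proves that a set of VC dimension at most $p$ has at most $e(p+1)(2e/\epsilon)^p$ members at pairwise normalized Hamming distance at least $\epsilon$, for $0<\epsilon\le1$. Take $\epsilon=30D^{-1/p}$. Since $\{e(p+1)\}^{1/p}\le2e$ and $4e^2<30$, this bound is at most $D$. Choose a maximal subset of $\mathcal Y$ with pairwise distances at least $\epsilon$. If $\epsilon>1$, it is a single vector.

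Let $f(x)$ be a member of this subset nearest to the label vector of $x$. Then $f$ is ordered by (1), and $GE(f)=ME(f)\le\epsilon$. It is constant on each of at most $D$ cells, so $\dim f\le D$. If $\mathcal K(x,x')$ is the indicator that $x$ and $x'$ lie in the same cell, then $\|f_j\|_{\mathcal K}^2\le D$. ∎

**Proof of Theorem 4:** We use a polynomial of the type introduced by Newman (1964), in the dyadic form of Beigel, Reingold and Spielman (1995):

$$R(y)=\prod_{i=0}^{\ell}\frac{y+2^{-i}}2.$$

It satisfies $|R|\le1$ on $[-1,1]$. For $y\in[\gamma,1]$,

$$R(y)\ge2^{-(\ell+1)^2},\qquad |R(-y)|\le R(y)/3.$$

The second inequality holds because each ratio $|2^{-i}-y|/(2^{-i}+y)$ is at most $1$, and is at most $1/3$ when $2^{-i}\le y\le2^{1-i}$.

Put $\Theta=2(\ell+1)^2$ and $m_h=2\Theta^{H-h}$. For a class $j$ with $h-1$ ancestors and parent $j'$, define

$$\phi_j=R(g_j)^{m_h},\qquad \chi_j=R(-g_j)^{m_h},$$
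$$U_j=\phi_jU_{j'},\qquad V_j=V_{j'}+\chi_jU_{j'},\qquad f_j=U_j-V_j.$$

If $j$ has no parent, take $U_{j'}=1$ and $V_{j'}=0$. The degree of $f_j$ is at most $(\ell+1)\sum_hm_h\le\Theta^H$. On $\mathcal X$ we have $0\le\phi_j\le1$ and $\chi_j\ge0$. So $U_j\le U_{j'}$ and $V_j\ge V_{j'}$, and $f$ is ordered.

Suppose that $j$ is positive at $x$. By (1), so is every class on the path $j_1,\dots,j_h=j$ from the top. Then $U_j>0$, and since $(\ell+1)^2\sum_{l>i}m_l\le m_i$,

$$\frac{V_j}{U_j}=\sum_{i=1}^h\frac{\chi_{j_i}}{\phi_{j_i}}\prod_{i<l\le h}\phi_{j_l}^{-1}\le\sum_{i=1}^h(2/3)^{m_i}\le\frac45.$$

The last step uses that the $m_i$ are distinct positive even integers. Hence $f_j(x)>0$.

Suppose instead that $j$ is negative at $x$. Let $i$ be the highest negative class on its path, and let $i'$ be the parent of $i$. Then $U_{i'}>0$ and $\phi_i<\chi_i$ at $x$. Therefore

$$f_j(x)\le f_i(x)=U_{i'}(\phi_i-\chi_i)-V_{i'}<0.$$

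Thus $GE(f)=0$. ∎

## References

[1] BEIGEL, R., REINGOLD, N. AND SPIELMAN, D. (1995). PP is closed under intersection. *J. Comput. System Sci.*, **50**, 191-202.

[2] BEN-DAVID, S., EIRON, N. AND SIMON, H. U. (2002). Limitations of learning via embeddings in Euclidean half spaces. *J. Mach. Learn. Res.*, **3**, 441-461.

[3] BUN, M. AND JUVEKAR, M. (2026). UPP$^{\rm cc}$ is not closed under intersection. arXiv:2610.37634.

[4] BUN, M. AND THALER, J. (2015). Hardness amplification and the approximate degree of constant-depth circuits. In *Proc. ICALP*.

[5] DANIELY, A., LINIAL, N. AND SHALEV-SHWARTZ, S. (2014). The complexity of learning halfspaces using generalized linear methods. In *Proc. COLT*.

[6] DIAKONIKOLAS, I., KANE, D. AND STEWART, A. (2017). Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. In *Proc. FOCS*.

[7] FORSTER, J. (2002). A linear lower bound on the unbounded error probabilistic communication complexity. *J. Comput. System Sci.*, **65**, 612-625.

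[8] GIUNCHIGLIA, E. AND LUKASIEWICZ, T. (2020). Coherent hierarchical multi-label classification networks. In *Advances in Neural Information Processing Systems*, **33**.

[9] GOKHALE, P., INDYK, P., LIU, Y., SILWAL, S., WANG, T. C. AND XU, H. (2026). Compact geometric representations of hierarchies. arXiv:2606.18520.

[10] HATAMI, H., HOSSEINI, K. AND LOVETT, S. (2022). Sign-rank vs. discrepancy. *Theory of Computing*, **18**.

[11] HAUSSLER, D. (1995). Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik-Chervonenkis dimension. *J. Combin. Theory Ser. A*, **69**, 217-232.

[12] HU, L., JAYANT, A., LI, P., OKOROAFOR, P. AND SHETTY, A. (2026). Communication complexity of universal features. arXiv:2610.27402.

[13] MIRZAZADEH, F., RAVANBAKHSH, S., DING, N. AND SCHUURMANS, D. (2015). Embedding inference for structured multilabel prediction. In *Advances in Neural Information Processing Systems*, **28**.

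[14] NEWMAN, D. J. (1964). Rational approximation to $|x|$. *Michigan Math. J.*, **11**, 11-14.

[15] OBOZINSKI, G., LANCKRIET, G., GRANT, C., JORDAN, M. AND NOBLE, W. (2008). Consistent probabilistic outputs for protein function prediction. *Genome Biology*, **9** (Suppl. 1), S6.

[16] SHERSTOV, A. (2011). The pattern matrix method. *SIAM J. Comput.*, **40**, 1969-2000.

[17] SHERSTOV, A. (2021). The hardest halfspace. *Comput. Complexity*, **30**. arXiv:1902.01765.

[18] ŠPALEK, R. (2008). A dual polynomial for OR. arXiv:0803.4516.

[19] VALENTINI, G. (2014). Notes on hierarchical ensemble methods for DAG-structured taxonomies. arXiv:1406.4472.

[20] VAPNIK, V. (1998). *Statistical Learning Theory*. Wiley, New York.

[21] WANG, J., SHEN, X. AND PAN, W. (2009). On large margin hierarchical classification with multiple paths. *J. Amer. Statist. Assoc.*, **104**, 1213-1223.
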